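# A Switching Wrapper With Polynomial Transient Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown nonlinear plant is to be controlled by switching among $N$ black-box controllers, at least one of which is stabilizing. Existing model-free supervisors have transient and regret bounds that are exponential in the number of destabilizing candidates. This dependence has been described as unavoidable, and its reduction for structured controllers was left open. This article shows that, for a Lipschitz plant with $m$ inputs, the optimal worst-case transient is polynomial in $N$. For large $N$, the degree is exponential in $m$ and independent of the state dimension. Exponential growth in $N$ is necessary only when $m$ is at least of order $\log N$.

The upper bound is attained by a wrapper that follows a plurality of the remaining candidates and discards the whole plurality when a scalar critic fails to improve. The same wrapper replaces the exponential term of the known regret bound by a polynomial one. For infinite pools, $\log N$ is replaced by an online mistake bound. Finiteness of this bound is also necessary when the controllers are positively homogeneous.

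## 1. Introduction

Switching control is a standard response to large plant uncertainty. Several controllers are prepared in advance, and a supervisor decides from measurements which one to apply. When no plant models are available, the classical supervisors try candidates until one of them works [7], [8].

Each unsuccessful attempt can multiply the state norm by a constant. For Lipschitz nonlinear plants, Li et al. [2] accordingly obtain a transient bound $\exp(O(M))$ and a regret bound

$$\widetilde O(N^{1/3}T^{2/3})+\exp(O(M)),$$

where $T$ is the horizon and $M$ is the number of candidates that lack the required stability property. They attribute the exponential term to the need to try every black box. They ask whether controller structure can reduce it and yield a dependence on dimension in place of pool size. Kim and Lavaei [3] describe the exponential term as unavoidable.

*The objective of this article is to determine how the optimal transient depends on the pool.*

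The pairing of a base policy with a fallback follows CALF-Wrapper, introduced by Malaniya, Bolychev, and Osinenko [1], which uses a similar counting argument. There, each critic-triggered departure from a certified fallback policy raises a bounded reference value by a fixed amount. The number of such departures is therefore bounded in advance, and the decay estimate of the fallback restarts after each of them.

Here no certified fallback is known. A fallback is constructed from the pool so that each of its failures raises a monotone quantity of range $\ln N$ by a fixed amount. Only $O(\log N)$ failures can then occur.

### 1.1 Related Work

The closest results are [2] and [3], which concern the same plant class and eliminate one candidate per failure. Unfalsified control [9] can reject controllers that are not in the loop. Bounding the number of switches through fixed increments of a monotone signal also appears in hysteresis switching [10]. The contribution here is a choice of input under which every failure rejects a fixed *fraction* of the pool.

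Better scaling is known when plant models are supplied [11], [12]. Sun and Jadbabaie [4], [5] give finite-time guarantees for partially observed linear plants. Their latest method identifies the matching controller in $O(\alpha\operatorname{polylog}N)$ steps, where $\alpha$ is a parameter of a graph on the candidate models, and they leave nonlinear plants open. The present article addresses stabilization of such plants and does not attempt identification. The setting of [6] has known dynamics and excludes destabilizing candidates. Exponential dependence on dimension for linear black-box control is studied in [13].

Several ingredients are taken from elsewhere. Plurality voting is the halving method of online learning [15], and learning from a single verdict on a block of predictions was studied by Auer and Long [16]. The conversion of a mistake-bounded learner into finitely many experts follows [17]. The lower bounds keep the state moving to unexplored scales, as in Xie and Guo [14]. The regret analysis uses Exp3 [18] in batches, as in [2].

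**Table 1.** Dependence on the pool. Here $S=N-M$ is the number of stabilizing candidates.

| Approach | Plant | Plant models required | Guarantee |
|---|---|---|---|
| [2], [3] | Lipschitz nonlinear | No | Transient $\exp(O(M))$ |
| [5] | Linear, partially observed | Yes | $O(\alpha\operatorname{polylog}N)$ identification steps |
| This article | Lipschitz nonlinear, fully or partially observed | No | Transient $O(\min\{e^{O(M)},(N/S)^{a}\})$, $a=e^{O(m)}$ |

### 1.2 Key Contributions

- A deterministic model-free supervisor whose transient is polynomial in $N/S$ for fixed $m$ (Theorem 1).
- A lower bound for all supervisors, including randomized ones, which shows that a polynomial of degree exponential in $m$ is necessary (Theorem 2).
- A regret bound in which this polynomial replaces $\exp(O(M))$ (Theorem 3).
- A transient bound for structured pools that does not depend on their cardinality, with a converse for homogeneous pools (Theorem 4).

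## 2. Problem Statement

### 2.1 Plant and Controller Pool

The plant is

$$x_{t+1}=f(x_t,u_t,w_t),\qquad u_t\in\mathbb R^m,\qquad \|w_t\|\le\bar w .$$

The state belongs to a normed space, and $\mathbb R^m$ carries the Euclidean norm. Fix constants $L,\kappa,\beta\ge1$ and $\rho\in(0,1)$, and a *goal radius* $b\ge4\beta\bar w$. The map $f$ is unknown and satisfies $f(0,0,0)=0$ and

$$\|f(x,u,w)-f(x',u',w')\|\le L\bigl(\|x-x'\|+\|u-u'\|+\|w-w'\|\bigr).\tag{1}$$

**Definition 1 (Admissible and stabilizing feedbacks).** A feedback $\pi$ is *admissible* if it is $L$-Lipschitz and $\|\pi(0)\|\le b$. It is *stabilizing* if, in addition, every trajectory with $u_t=\pi(x_t)$ satisfies

$$\|x_t\|\le\kappa\rho^t\|x_0\|+\beta\bar w .\tag{2}$$

Property (2) is the stability notion of [2].

At time $t$, candidate $i\in\{1,\dots,N\}$ makes a *proposal* $v_t^i\in\mathbb R^m$. For a state feedback, $v_t^i=\pi_i(x_t)$. The supervisor can compute the proposals without applying them, which requires only black-box evaluation. It also observes a scalar *critic* $s_t\ge0$ that estimates the size of the state. Under full observation, $s_t=\|x_t\|$.

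### 2.2 Optimal Transient Gain

**Definition 2 (Optimal gain).** Let $\bar w=b=0$, and let the state be observed. The optimal gain $G(N,m)$ is the infimum of the numbers $G$ with the following property. For every pool of $N$ admissible feedbacks, some possibly randomized supervisor achieves

$$\mathbb E\sup_t\|x_t\|\le G\|x_0\|$$

for every $x_0$ and every plant that satisfies (1) and has a stabilizing feedback in the pool.

## 3. Proposed Approach

### 3.1 Action Selection Mechanism

Let $h$ be the smallest positive integer with $L\kappa\rho^h\le1/8$, and set

$$\varepsilon=\frac{1}{48\,\kappa\,(3L^2)^h}.\tag{3}$$

Tile $\mathbb R^m$ by half-open cubes of side $\varepsilon/\sqrt m$, so that each cube has diameter $\varepsilon$.

Near the goal, an arbitrary *base policy* is in control. Elsewhere, the wrapper runs *trials*.

**Algorithm 1 (Plurality wrapper).** Initialize $P=\{1,\dots,N\}$ and repeat the following.

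1. If $s_t\le b$, apply the base policy for one step.
2. Otherwise, start a trial with reference value $r=s_t$ and group $V=P$. Perform the following operations at most $h$ times.
   - Classify the candidates $i\in V$ by the cube that contains $v_t^i/s_t$, and replace $V$ by a largest class.
   - Apply $u_t=v_t^i$ for some $i\in V$, and increase $t$ by one.
   - If $s_t\le r/2$, end the trial as a *success*.
3. If a trial completes $h$ steps without success, declare a *failure* and replace $P$ by $P\setminus V$.

A maximal run of consecutive trials is called a *recovery*.

### 3.2 Intuition Behind the Mechanism

The candidates may be very different as functions. Along one trajectory of length $h$, however, they can produce only a bounded number of input sequences at relative precision $\varepsilon$. A single trial therefore tests a fixed fraction of the pool at once, and a failure refutes every member of that fraction.

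The quantity $\ln(N/|P|)$ thus plays the role of the bounded reference value in [1].

### 3.3 Computational Complexity

One step requires at most $N$ controller evaluations and the sorting of at most $N$ integer vectors of length $m$. The wrapper stores two subsets of the pool and a constant number of scalars.

## 4. Goal-Reaching Property and Transient Bounds

Define

$$Q=(36L^2/\varepsilon)^m,\qquad K=Q^h,\qquad g=8L^3,\qquad A=2g^h .\tag{4}$$

**Remark 1 (Interpretation).** The quantity $Q$ bounds the number of classes at one step, and $1/K$ is a lower bound on the fraction of $P$ removed by a failure. The quantity $g$ bounds the one-step growth of the critic during a trial, and $A$ is the factor charged to one failure. None of them depends on $N$ or on the state dimension.

**Theorem 1.** Consider Algorithm 1. Assume that:

- **(A1)** The plant satisfies (1), and $S\ge1$ of the candidates are stabilizing feedbacks.
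- **(A2)** The critic satisfies $s_t\le\|x_t\|\le L\max\{s_t,b\}$.
- **(A3)** Every proposal and every base-policy input has norm at most $2L^2\max\{s_t,b\}$.

Let $F=\min\{N-S,\;K\ln(N/S)\}$. Then the following claims hold for every disturbance sequence.

- **(C1)** At most $F$ trials fail.
- **(C2)** For every $t$,
$$s_t\le A^{F+1}\max\{2^{-t/h}s_0,\;gb\}.$$
In particular, the prefactor is at most $A\,(N/S)^a$, where $a=K\ln A=e^{O(m)}$.
- **(C3)** If $b>0$, the number of times $t$ with $s_t>Agb$ is at most
$$1+hF\log_2A+h\log_2\max\{1,s_0/b\}.$$

*Proof.* See Appendix A. ∎

For $b=0$, Claim (C2) gives exponential convergence. For $b>0$, the state lies, at all but $O(\log N)$ times, in a neighborhood of the origin that does not depend on $N$. If a fixed fraction of the pool is stabilizing, the entire transient bound is independent of $N$.

### 4.1 Discussion of the Assumptions

Under (A2), every admissible feedback satisfies (A3). All assumptions therefore hold in the setting of [2], with any candidate as the base policy. Candidates other than the stabilizing ones may be arbitrary causal rules, since (A3) can be enforced by saturation.

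Assumption (A2) covers partial observation through a norm estimator in the sense of [19]. Let $\zeta$ collect the states of the plant and of one dynamic controller. Suppose that $\zeta_{t+1}=\Phi(\zeta_t,u_t,w_t)$, that the measured output is $y_t=\Omega(\zeta_t)$, and that this controller proposes $\Psi(\zeta_t)$. Let the three maps be Lipschitz and vanish at zero. For $\lambda\in(0,1)$, the supervisor can compute

$$s_{t+1}=\max\{\lambda|s_t|,\|u_t\|,\|y_{t+1}\|\}.$$

Suppose that the loop $u=\Psi(\zeta)$ satisfies (2), and that the detectability estimate $\|\zeta_t\|\le c\max\{s_t,\bar w\}$ holds along all trajectories. At $t=0$, this requires a prior bound on the initial state.

The extended state $x=(\zeta,s)$, with norm $\|\zeta\|+|s|$, then has Lipschitz dynamics and satisfies (A2). In closed loop,

$$s_{t+1}\le\lambda|s_t|+c'(\|\zeta_t\|+\|\zeta_{t+1}\|),$$

so (2) holds for $x$ with modified constants. Theorem 1 therefore applies.

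Knowledge of the constants in (3) is not essential.

**Proposition 1 (Unknown constants).** Run Algorithm 1 in stages $j=1,2,\dots$, using $j$ and $2^{-j}$ in place of $h$ and $\varepsilon$. Whenever $P$ becomes empty, restore the full pool and pass to the next stage. Let $j_*=\max\{h,\lceil\log_2(1/\varepsilon)\rceil\}$. Under (A1)–(A3), Claims (C1)–(C3) hold with $h$ replaced by $j_*$, with $A=2g^{j_*}$, and with

$$F=j_*\min\bigl\{N,\;1+(36L^22^{j_*})^{mj_*}\ln N\bigr\}.$$

This version uses only the goal radius $b$.

*Proof.* See Appendix A. ∎

## 5. Optimality of the Transient Bound

**Theorem 2.** Let $L\ge48$ and $N\ge4$, and define

$$\underline G=\begin{cases}2^{(N-1)/4},&N\le4^m,\\[2pt] N^{4^m/(16m)},&N>4^m.\end{cases}$$

There are a pool of $N$ admissible feedbacks on the state space $\mathbb R$ and a time $H$ with the following property. For every randomized supervisor, some disturbance-free plant satisfies (1), has a stabilizing feedback in the pool, and gives $\mathbb E|x_H|\ge\underline G$ from $x_0=1$. The supervisor may know the pool completely and may apply arbitrary inputs.

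*Proof.* See Appendix B. ∎

Theorems 1 and 2, together with $4^m/m\ge2^m$, give the following answer to the question of Section 1.

**Corollary 1.** For $L\ge48$, there is a constant $C=C(L,\kappa,\rho)$ such that, for all $N\ge4$ and $m\ge1$,

$$\tfrac1{16}\min\{N,\;2^m\ln N\}\;\le\;\ln G(N,m)\;\le\;C\min\{N,\;C^m\ln N\}.$$

The exponential dependence anticipated in [2], [3] is thus real when $m\ge\log_4N$, and it disappears for every fixed $m$. For unstructured pools, no bound in terms of the dimensions alone is possible, even with one state and one input.

## 6. Regret Bound

The base policy is now a bandit algorithm. The setting follows [2], with costs taken to be nonnegative.

- **(A4)** The state is observed, all candidates are admissible feedbacks, $N\ge2$, and the goal radius is chosen with $b\ge1$.
- **(A5)** The disturbances and the costs $c_t\ge0$ are fixed in advance, and only $c_t(x_t,u_t)$ is observed. Moreover, $c_t(0,0)\le L$ and
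$$|c_t(x,u)-c_t(x',u')|\le L(1+\|x\|+\|u\|+\|x'\|+\|u'\|)(\|x-x'\|+\|u-u'\|).$$
- **(A6)** The comparator $\pi_*$ is a stabilizing candidate. Any two of its trajectories under the same disturbances satisfy $\|x_t-x_t'\|\le\kappa\rho^t\|x_0-x_0'\|$.

Set

$$\ell=\Bigl\lceil\Bigl(\frac{T}{N\ln N}\Bigr)^{1/3}\Bigr\rceil,\qquad J=\min\{T,\lceil T/\ell\rceil+N\},\qquad \gamma=\frac1\ell\sqrt{\frac{\ln N}{JN}} .$$

**Algorithm 2 (Wrapped Exp3).** Initialize $P=B=\{1,\dots,N\}$ and weights $\omega_i=1$. Repeat the following round until time $T$.

1. If $\|x_t\|>b$, run trials as in Algorithm 1 until one ends with $\|x_t\|\le b$.
2. Draw $I\in B$ with probability $p_I$ proportional to $\omega_I$, and apply $\pi_I$ for $\ell$ steps. If $\|x_t\|$ exceeds $(\kappa+1)b$, interrupt the round at once and delete $I$ from $B$.
3. Multiply $\omega_I$ by $\exp(-\gamma Y/p_I)$, where $Y$ is the cost accumulated in step 2.

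**Theorem 3.** Assume (A1) and (A4)–(A6). Let $x_t^*$ be the trajectory of $\pi_*$ from $x_0$. Then Algorithm 2 satisfies

$$\mathbb E\sum_{t<T}c_t(x_t,u_t)-\sum_{t<T}c_t\bigl(x_t^*,\pi_*(x_t^*)\bigr)\le C(N\ln N)^{1/3}T^{2/3}+CA^{2F}(1+\|x_0\|^2),$$

where $A^{2F}=\min\{A^{2(N-S)},(N/S)^{2a}\}$ and $C$ depends only on $L,\kappa,\rho,b$.

*Proof.* See Appendix C. ∎

**Remark 2.** The same proof applies with the staged trials and the constants of Proposition 1, so $L$ need not be known. Conversely, take $c_t(x,u)=x^2$ in the construction for Theorem 2. The comparator has total cost one, so every supervisor has worst-case regret at least $\underline G^2-1$ for $T>H$.

## 7. Structured Pools

Let $\Pi$ be any set of admissible feedbacks, and let the state be observed. The relevant measure of its size is a scale-relative version of the mistake bound of [15].

**Definition 3 (Mistake bound).** An unknown $\pi\in\Pi$ is fixed. A learner is shown states $x$ with $\|x\|>b/2$, one at a time. It predicts $\pi(x)$ and then receives a label $z$ with $\|z-\pi(x)\|\le\eta\|x\|$. A *mistake* is a prediction error larger than $5\eta\|x\|$. The smallest worst-case number of mistakes of a deterministic learner is denoted by $D_\eta(\Pi)$.

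**Theorem 4.** The following claims hold.

- **(C4)** Suppose that $D_\varepsilon(\Pi)<\infty$, with $\varepsilon$ given by (3). There is a deterministic supervisor that satisfies (C2) and (C3) with
$$F=\lceil2K\ln(2hQK)\rceil\max\{1,D_\varepsilon(\Pi)\}$$
on every plant that satisfies (1) and has a stabilizing feedback in $\Pi$. Its inputs need not be values of members of $\Pi$.
- **(C5)** Let $\bar w=b=0$, and suppose that $\pi(\lambda x)=\lambda\pi(x)$ for all $\pi\in\Pi$ and $\lambda>0$. Let $\eta\in(0,1]$, and let $D$ be an integer with $1\le D\le D_\eta(\Pi)$. For every deterministic supervisor, there are a $(10L/\eta)$-Lipschitz plant and a unit initial state for which $\|x_D\|=2^D$, although a member of $\Pi$ brings every state of this plant to zero in one step.

Consequently, a homogeneous pool admits a deterministic supervisor of finite worst-case gain for every choice of the plant constants if and only if $D_\eta(\Pi)<\infty$ for all $\eta\in(0,1]$.

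*Proof.* See Appendix D. ∎

**Proposition 2 (Examples).**

1. If $\Pi$ has an $\eta$-cover of size $n_\eta$ for the distance $\sup_{\|x\|>b/2}\|\pi(x)-\pi'(x)\|/\|x\|$, then $D_\eta(\Pi)\le\log_2n_\eta$.
2. If $\Pi$ consists of linear maps of norm at most $L$ on a Hilbert space, then $D_\eta(\Pi)\le mL^2/(8\eta^2)$.

*Proof.* See Appendix D. ∎

Fix $m$ and the plant constants. A family that depends on $p$ bounded parameters, with a fixed Lipschitz constant for the distance above, has transient $e^{O(p)}$. Elimination of one grid point at a time would give a doubly exponential bound. For linear feedbacks applied to a nonlinear plant, the transient is independent of both the pool size and the state dimension.

## 8. Conclusion, Limitations, and Future Work

### 8.1 Conclusion

A model-free supervisor does not have to try every controller. With a fixed number of inputs, logarithmically many failed trials suffice, and the resulting polynomial transient is necessary. For structured pools, an online mistake bound takes the place of $\log N$.

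### 8.2 Limitations

The degree $a$ is very large for realistic constants, and Corollary 1 does not determine the base of its exponential dependence on $m$. The results describe scaling, and no experimental claim is made.

The plant is assumed to be globally Lipschitz, and the supervisor evaluates candidates that are not in the loop. The randomized lower bound holds in expectation. Structure removes $N$ from the transient bound, but the $T^{2/3}$ term in Theorem 3 still depends on $N$.

### 8.3 Future Work

Remaining questions include the sharp degree in Corollary 1, plant classes for which the degree is polynomial in $m$, and a converse to (C4) without homogeneity.

## Appendix A. Proofs of Theorem 1 and Proposition 1

By (1), (A2), (A3), and $\bar w\le b/4$,

$$s_{t+1}\le L\bigl(L+2L^2+\tfrac14\bigr)\max\{s_t,b\}\le4L^3\max\{s_t,b\}.\tag{5}$$

Whenever an input is applied in a trial, $s_t>r/2>b/2$. At such times,

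$$s_{t+1}\le gs_t,\qquad \|v_t^i\|/s_t\le4L^2.\tag{6}$$

The next three lemmas do not depend on the inputs applied between recoveries.

**Lemma 1 (Tracking a stabilizing feedback).** Let $\pi$ be stabilizing. If $\|u_t-\pi(x_t)\|\le6\varepsilon s_t$ at every step of a trial, then the trial succeeds within $h$ steps.

*Proof.* Let the trial start at time $0$, and suppose that it performs $h$ steps. Since $r>b$, (A2) gives $\|x_0\|\le Lr$. Let $x_k'$ be the trajectory of $\pi$ from $x_0$ under the same disturbances. By (2),

$$\|x_k'\|\le L\kappa\rho^kr+r/4\le2L\kappa r .$$

Put $\Delta_k=\|x_k-x_k'\|$. Since $s_k\le\Delta_k+\|x_k'\|$ and $6\varepsilon\le1$,

$$\Delta_{k+1}\le L\bigl(\Delta_k+L\Delta_k+6\varepsilon(\Delta_k+2L\kappa r)\bigr)\le3L^2\Delta_k+12L^2\kappa\varepsilon r .$$

Using $\Delta_0=0$ and $3L^2-1\ge2L^2$ gives

$$\Delta_h\le6\kappa\varepsilon(3L^2)^hr=r/8 .$$

Hence $s_h\le\|x_h'\|+\Delta_h\le r/8+r/4+r/8=r/2$. ∎

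**Lemma 2 (Effect of a failure).** The final group of a failed trial has at least $|P|/K$ members. Each of them satisfies $\|u_t-v_t^i\|\le\varepsilon s_t$ at every step of that trial. After $k$ failures, $|P|\le N(1-1/K)^k$.

*Proof.* By (6), every occupied cube lies in the ball of radius $4L^2+\varepsilon$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. The number of cubes that meet the ball of radius $4L^2$ is therefore at most

$$\bigl(\sqrt{2\pi e}\,(4L^2+\varepsilon)/\varepsilon\bigr)^m\le Q .$$

Each of the $h$ steps retains at least a fraction $1/Q$ of the group. At every step, the normalized proposal of a member of the final group lies in the same cube as $u_t/s_t$. ∎

**Lemma 3 (One recovery).** Suppose that a recovery starts at time $\sigma$ and contains at most $F'$ failures. At every time $\sigma+k$ of this recovery,

$$s_{\sigma+k}\le A^{F'+1}2^{-k/h}s_\sigma .$$

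*Proof.* Suppose that $p$ trials have been completed by time $\sigma+k$, and that $p'\le F'$ of them failed. Then $p\ge\lfloor k/h\rfloor>k/h-1$. A success multiplies the critic by at most $1/2$. By (6), a failure or an unfinished trial multiplies it by at most $g^h$. Thus

$$s_{\sigma+k}\le g^{h(p'+1)}2^{-(p-p')}s_\sigma\le(2g^h)^{p'+1}2^{-k/h}s_\sigma .\qquad∎$$

*Proof of Theorem 1.* By Lemmas 1 and 2, no stabilizing candidate is ever removed. After $k$ failures, therefore, $S\le Ne^{-k/K}$. Every failure removes at least one candidate, so also $k\le N-S$. This proves (C1).

Base-policy inputs are applied only when $s_t\le b$. By (5), every recovery that starts after time zero has initial critic value at most $gb$. Lemma 3 now gives (C2).

For (C3), let $F_i$ be the number of failures in recovery $i$, so that $\sum_iF_i\le F$. In a recovery that starts at $\sigma>0$, the inequality $s_{\sigma+k}>Agb$ requires $1\le k<hF_i\log_2A$. In a recovery that starts at time zero, it requires $0\le k<hF_i\log_2A+h\log_2(s_0/b)$. Summation proves (C3). ∎

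*Proof of Proposition 1.* In stage $j$, Lemma 2 holds with $K_j=(36L^22^j)^{mj}$. This stage therefore contains at most $\min\{N,1+K_j\ln N\}$ failures.

In stage $j_*$, the cubes have diameter at most $\varepsilon$, and trials are allowed at least $h$ steps. By Lemma 1, no stabilizing candidate is removed, so this stage never ends. Every trial has length at most $j_*$. Lemma 3 and the preceding proof then apply with the stated constants. ∎

## Appendix B. Proof of Theorem 2

If $N\le4^m$, set $q=2\lfloor N/2\rfloor$ and $d=1$. Otherwise, set $q=4^m$ and $d=\lfloor\log_qN\rfloor$. In both cases, $q$ is even, $4\le q\le4^m$, and $q^d\le N$. Let $H=dq/2$, and divide the times $0,\dots,H-1$ into $d$ consecutive phases of length $q/2$.

Choose $z_1,\dots,z_q$ in the unit ball of $\mathbb R^m$ at pairwise distances at least $1/4$. This is possible because the balls of radius $1/4$ around a maximal such set cover the unit ball, so the set has at least $4^m$ points.

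For $\theta\in\{1,\dots,q\}^d$, define

$$\pi_\theta(2^t)=2^tz_{\theta_i}\qquad\text{for }t\text{ in phase }i .$$

Let $\pi_\theta$ vanish on $(-\infty,0]$, be linear between consecutive points of $\{0,1,2,4,\dots,2^{H-1}\}$, and be constant beyond $2^{H-1}$. This map is $3$-Lipschitz. The pool consists of the maps $\pi_\theta$, padded with zero maps to size $N$.

The plant associated with $\theta$ is

$$f_\theta(x,u)=\min\{2|x|,\;16\|u-\pi_\theta(x)\|\}.$$

It is $48$-Lipschitz and vanishes at the origin. The feedback $\pi_\theta$ sends every state to zero in one step and is therefore stabilizing.

Fix the random seed of the supervisor. Let $u_0,\dots,u_{H-1}$ be its inputs along the history $x_t=2^t$. These inputs do not depend on $\theta$. Say that $u_t$ *hits* the symbol $k$ if $\|2^{-t}u_t-z_k\|<1/8$. An input hits at most one symbol, so at least $q/2$ symbols are not hit in any given phase.

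Suppose that, for every $i$, the symbol $\theta_i$ is not hit in phase $i$. Induction then shows that the trajectory of $f_\theta$ is $x_t=2^t$ for all $t\le H$. For uniformly random $\theta$, this event has probability at least $2^{-d}$. Averaging over the seed yields a fixed $\theta$ with

$$\mathbb E|x_H|\ge2^{dq/2-d}\ge2^{dq/4}.$$

If $N\le4^m$, then $dq\ge N-1$. Otherwise, $d\ge\frac12\log_qN=(\log_2N)/(4m)$. In both cases, $2^{dq/4}\ge\underline G$. ∎

## Appendix C. Proof of Theorem 3

Below, $C$ denotes constants that depend only on $L,\kappa,\rho,b$. Claim (C1) and Lemma 3 remain valid for Algorithm 2.

Step 2 starts from $\|x\|\le b$. By (2), a stabilizing candidate is never interrupted or deleted from $B$. Hence fewer than $N$ rounds are interrupted, and step 2 is reached at most $J$ times. Every input in step 2 is applied at a state of norm at most $(\kappa+1)b$. Its cost and the norm of the next state are therefore at most $C$.

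**Cost of the recoveries.** During a recovery, $\|x_t\|>b/2\ge1/2$ and $\|u_t\|\le4L^2\|x_t\|$, so $c_t(x_t,u_t)\le C\|x_t\|^2$. By Lemma 3, a recovery with $F_i$ failures costs at most $CA^{2F_i}$ times the squared norm of its initial state. This norm is $\|x_0\|$ or at most $C$.

There are at most $J+1$ recoveries. Since $\sum_iF_i\le F$, one has $\sum_i(A^{2F_i}-1)\le A^{2F}$. The total cost of the recoveries is thus at most

$$CJ+CA^{2F}(1+\|x_0\|^2).\tag{7}$$

**The bandit estimate.** Let $Y_j(i)\in[0,C\ell]$ be the cost that candidate $i$ would accumulate in step 2 of round $j$. This quantity is determined before the draw $I_j$. Set it to zero for rounds that do not occur. For $i\in B$, put

$$\widehat Y_j(i)=Y_j(i)\,\mathbf 1\{I_j=i\}/p_{j,i}.$$

Let $W_j$ be the total weight of $B$ before round $j$. Deletions can only reduce this weight. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$\ln\frac{W_{j+1}}{W_j}\le-\gamma Y_j(I_j)+\frac{\gamma^2}{2}\sum_{i\in B}p_{j,i}\widehat Y_j(i)^2 .$$

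The last sum has conditional expectation at most $CN\ell^2$. The comparator stays in $B$, so $W_{J+1}\ge\exp(-\gamma\sum_j\widehat Y_j(*))$. Summing and taking expectations gives

$$\mathbb E\sum_jY_j(I_j)\le\mathbb E\sum_jY_j(*)+C\ell\sqrt{JN\ln N}.\tag{8}$$

**Comparison with $x^*$.** Interrupted rounds contribute at most $CN\ell$ to $\sum_jY_j(*)$. Consider an uninterrupted round whose step 2 starts at time $\sigma$, and let $x_t'$ be the trajectory of $\pi_*$ from $x_\sigma$. By (2) and (A6), for $t\ge\sigma$,

$$\|x_t'\|+\|x_t^*\|\le C(1+\rho^\sigma\|x_0\|),\qquad \|x_t'-x_t^*\|\le C\rho^{t-\sigma}(1+\rho^\sigma\|x_0\|).$$

By (A5), $Y_j(*)$ exceeds the cost of $x^*$ over the same interval by at most $C(1+\rho^{2\sigma}\|x_0\|^2)$. These intervals are disjoint, and the costs are nonnegative. Therefore,

$$\sum_jY_j(*)\le\sum_{t<T}c_t\bigl(x_t^*,\pi_*(x_t^*)\bigr)+C(J+N\ell+\|x_0\|^2).\tag{9}$$

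Let $U=(N\ln N)^{1/3}T^{2/3}$. If $T\ge N\ln N$, each of $J$, $N\ell$, and $\ell\sqrt{JN\ln N}$ is at most $4U$, and (7)–(9) prove the theorem. If $T<N\ln N$, then $J\le T\le U$ and the total cost of step 2 is at most $CT$, so (7) suffices. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 2

**Claim (C4).** Put $D=\max\{1,D_\varepsilon(\Pi)\}$, $y=\lceil2K\ln(2hQK)\rceil$, and $F=yD$. Fix a learner that makes at most $D$ mistakes. Assign *position* $ih+k$ to step $k\in\{1,\dots,h\}$ of any trial that is preceded by exactly $i$ failures.

An *expert* is specified by at most $D$ marked positions in $\{1,\dots,hF\}$ and, for each marked position, a cube that meets the ball of radius $4L^2$. Every expert runs its own copy of the learner as follows.

- At an unmarked position, it proposes the learner's prediction at $x_t$ and leaves the learner unchanged.
- At a marked position, it proposes $z$, defined as $\|x_t\|$ times the center of the specified cube, and feeds $(x_t,z)$ to the learner.
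- After a successful trial, it restores the learner to its state at the start of that trial.

All proposals are projected onto the ball in (A3). This ball contains $\pi(x_t)$ for every $\pi\in\Pi$, so the projection does not increase any prediction error.

Run Algorithm 1 on the experts, with the zero input as the base policy. The number of experts satisfies

$$N'\le\sum_{i\le D}\binom{hF}{i}Q^i\le(ehQy)^D\le e^{F/K}.$$

The last inequality follows from

$$\ln(ehQy)=\ln(2hQK)+1+\ln\frac{y}{2K}\le\frac{y}{2K}+\frac{y}{2K}.$$

Let $\pi_*\in\Pi$ be stabilizing, and suppose that $k\le F$ failures have occurred. List the $kh$ states at which inputs were applied in these failed trials. Pass through the list with the learner. Mark a position, with the cube containing $\pi_*(x)/\|x\|$, exactly when the learner makes a mistake there, and feed the learner only at marked positions.

The labels fed in this way are valid for $\pi_*$, and the learner errs on every example that it is fed. Hence at most $D$ positions are marked, and they specify an expert. Successful trials leave no trace in its learner. Throughout the $k$ failed trials, this expert therefore proposed inputs within $5\varepsilon\|x_t\|$ of $\pi_*(x_t)$.

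Had this expert belonged to the final group of one of these trials, Lemma 2 would give $\|u_t-\pi_*(x_t)\|\le6\varepsilon\|x_t\|$ throughout that trial. This contradicts Lemma 1. Thus $P$ is nonempty after $k$ failures.

For $k=F$, however, Lemma 2 gives $|P|\le N'(1-1/K)^F<1$. Fewer than $F$ failures can therefore occur. Claims (C2) and (C3) follow from Lemma 3 as in Appendix A.

**Claim (C5).** The supervisor defines a learner in the following way. The learner stores a list of unit vectors $e_0,\dots,e_{t-1}$, which is initially empty. Given $x$, it computes the input $u$ that the supervisor would apply after the state history

$$e_0,\;2e_1,\;\dots,\;2^{t-1}e_{t-1},\;2^tx/\|x\|,$$

and it predicts $2^{-t}\|x\|u$. It appends $x/\|x\|$ to the list if the label differs from the prediction by more than $4\eta\|x\|$.

Every mistake causes an addition to the list, and every addition implies a prediction error larger than $3\eta\|x\|$. Since $D\le D_\eta(\Pi)$, some $\pi\in\Pi$ and some sequence of examples cause at least $D$ additions. By homogeneity, the inputs of the supervisor along $x_t=2^te_t$ satisfy

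$$\|u_t-\pi(x_t)\|>3\eta\|x_t\|,\qquad 0\le t<D.\tag{10}$$

Let $e_D$ be any unit vector. Define $\psi(2^t)=e_{t+1}$ for $0\le t<D$, interpolate linearly, and extend $\psi$ by constants to $[0,\infty)$. Then $\|\psi\|\le1$, and $\|\psi'(r)\|\le4/r$ wherever the derivative exists. Set

$$f(x,u)=\varphi(x,u)\,\psi(\|x\|),\qquad \varphi(x,u)=\min\{2\|x\|,\;\|u-\pi(x)\|/\eta\}.$$

For $\|x\|\le\|x'\|$,

$$\begin{aligned}\|f(x,u)-f(x',u')\|&\le|\varphi(x,u)-\varphi(x',u')|+2\|x\|\,\bigl\|\psi(\|x\|)-\psi(\|x'\|)\bigr\|\\&\le|\varphi(x,u)-\varphi(x',u')|+8\|x-x'\|.\end{aligned}$$

The function $\varphi$ is $(2L/\eta)$-Lipschitz, so $f$ is $(10L/\eta)$-Lipschitz. Moreover, $f(x,\pi(x))=0$ for all $x$. By (10) and induction, the supervised trajectory from $e_0$ is $x_t=2^te_t$ for all $t\le D$. This proves (C5). The final equivalence follows from (C4) and (C5). ∎

**Proof of Proposition 2.** For the first statement, retain the cover elements that have been within $2\eta\|x\|$ of every label so far. An element within distance $\eta$ of $\pi$ is always retained. If some ball of radius $2\eta\|x\|$ contains the values at $x$ of more than half of the retained elements, predict its center. Otherwise, predict zero.

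Suppose that more than half of the elements survive the label $z$. Then such a ball existed, and the chosen ball meets the ball of the same radius around $z$. The prediction is thus within $4\eta\|x\|$ of $z$ and is not a mistake. Every mistake therefore removes at least half of the retained elements.

For the second statement, let $\pi(x)=W_*x$, start from $W=0$, and predict $Wx$. Whenever $\|Wx-z\|>4\eta\|x\|$, which includes every mistake, replace $W$ by

$$W+(z-Wx)\,x^{\top}/\|x\|^2 .$$

The update changes $W$ only in the direction of $x$. It reduces $\|(W-W_*)x\|/\|x\|$ from more than $3\eta$ to at most $\eta$. The squared Hilbert–Schmidt norm of $W-W_*$ therefore decreases by at least $8\eta^2$. Its initial value is at most $mL^2$. ∎

## References

[1] G. Malaniya, A. Bolychev, and P. Osinenko, "A universal policy wrapper with guarantees," arXiv preprint, Nov. 2026.

[2] Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma, "Online switching control with stability and regret guarantees," arXiv:2301.08445, 2023.

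[3] J. Kim and J. Lavaei, "Online bandit nonlinear control with dynamic batch length and adaptive learning rate," arXiv:2410.03230, 2024.

[4] H. Sun and A. Jadbabaie, "Online learning for supervisory switching control," arXiv:2603.14762, 2026.

[5] H. Sun and A. Jadbabaie, "Finite-time analysis of supervisory switching control via graph-structured model evaluation," arXiv:2611.36397, 2026.

[6] M. Nakamura, K. Ito, and H. Ishii, "Online switching control as learning with experts," arXiv:2611.18352, 2026.

[7] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

[8] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Automatic Control*, vol. 31, 1986.

[9] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Automatic Control*, vol. 42, 1997.

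[10] A. S. Morse, D. Q. Mayne, and G. C. Goodwin, "Applications of hysteresis switching in parameter adaptive control," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[11] D. Buchstaller and M. French, "Robust stability for multiple model adaptive control: Part II—Gain bounds," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[12] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," in *Proc. AISTATS*, 2021.

[13] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. COLT*, 2021.

[14] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automatic Control*, vol. 45, 2000.

[15] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[16] P. Auer and P. M. Long, "Structural results about on-line learning models with and without queries," *Machine Learning*, vol. 36, 1999.

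[17] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, vol. 32, 2002.

[19] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Systems & Control Letters*, vol. 29, 1997.
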